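# Uniform Approximation of Polytopes by Networks of Polynomial Neurons

Claude

*Autonomous unpublished manuscript*

Let $\sigma$ be the unit step function. We ask how closely the indicator function of a polyhedron in $\mathbf R^d$ can be approximated in the uniform norm by sums $\sum a_k\sigma(P_k(x))$ of arbitrary length, where the $P_k$ are polynomials of degree $\le l$. For a convex polytope the error is found exactly. It is the same for all polytopes, and it becomes small when $l$ passes $\sqrt d$. For unions of $s$ convex polytopes, the least degree that guarantees the error $1/3$ has the exact order $\min(d,\,d^{1/2}s^{1/4})$. In both problems nothing is lost if every $P_k$ is required to be a product of linear factors.

## 1

Let $d\ge2$, let $D\subset\mathbf R^d$, and let $\|\cdot\|$ be the norm of $L_\infty(D)$. Put $\sigma(t):=1$ for $t\ge0$ and $\sigma(t):=0$ for $t<0$. A *network of degree $l$* with $n$ neurons is a function

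$$g(x)=\sum_{k=1}^n a_k\,\sigma(P_k(x)),\qquad a_k\in\mathbf R,\quad \deg P_k\le l. \tag{1}$$

We study the quantity $E_l(f):=\inf\|f-g\|$, where the infimum is taken over all networks (1), with no restriction on $n$. The letters $c,C$ stand for positive constants, which are absolute unless we say otherwise.

Makovoz [11] proved that a mixture of neurons of degree one with a bounded density can be approximated on the ball with the uniform error $O(n^{-1/2-1/(2d)}\sqrt{\log n})$. The logarithm and the boundedness assumption were later removed [10, 18]. Our question comes from two remarks in [11]. One says that the method extends to the networks (1). The other says that the neurons do not form a precompact set in $L_\infty$, so that their parameters cannot be rounded off.

What, then, does a higher degree allow one to approximate? On a compact set, degree one already suffices for all continuous targets, and for all targets in $L_q$, $q<\infty$. The degree matters when a discontinuous target is approximated uniformly.

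We call $f$ a *step function* if it is constant on each of the open cells into which finitely many hyperplanes cut $\mathbf R^d$. The basic example is the indicator $\chi_K$ of a convex polytope $K$, which we always assume to have interior points. It is known that degree one is not enough for step functions (see [4, 8]). Varchenko and Gelfand [19] showed that every step function is a polynomial of degree $\le d$ in indicators of half-spaces, and therefore $E_d(f)=0$.

For smaller $l$ there is the approximate inclusion–exclusion of Linial and Nisan [9]. Let

$$\alpha(d,l):=\min_{\deg p\le l}\ \max\{|p(0)-1|,\ |p(1)|,\ \dots,\ |p(d)|\}, \tag{2}$$

where $p$ is a polynomial in one variable. For example, $\alpha(d,1)=(d-1)/(2d)$, $\alpha(d,d-1)=2^{-d}$, and $\alpha(d,d)=0$. By [15, 5],

$$\min\{l:\alpha(d,l)\le\varepsilon\}\asymp\sqrt{d\log(1/\varepsilon)},\qquad 2^{-d}\le\varepsilon\le1/3. \tag{3}$$

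If $K$ has $N$ facets, one can substitute into $p$ the number of facet inequalities violated at $x$. This gives $E_l(\chi_K)\le\alpha(N,l)$. Thus the known methods reach the error $1/3$ with a degree of order $\min(d,\sqrt N)$. The dependence on $N$ is real if only the facets are used.

EXAMPLE 1. Let $K$ be a regular $N$-gon in $D=\mathbf R^2$, and let $g$ be a network of degree one built on the lines of its sides. After averaging over the rotations of $K$, the network is a linear function of the number of violated inequalities. This number takes the values $0$, $1$, and $[N/2]$ on open sets. Hence $\|\chi_K-g\|\ge\frac12-\frac1{2[N/2]}$. For large $N$ this is hardly better than the error of the constant $1/2$.

When all neurons are allowed, neither the number of facets nor the shape of $K$ plays any role.

THEOREM 1. *Let $K\subset\mathbf R^d$ be a convex polytope, and let $D$ contain a neighborhood of one of its vertices (for instance, $D=\mathbf R^d$). Then for every $l\ge1$*

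$$E_l(\chi_K)=\alpha(d,l). \tag{4}$$

In particular, the degree needed for the error $\varepsilon$ is given by (3) for every convex polytope. The next theorem shows how this degree grows as convexity is given up. Let $D=\mathbf R^d$, and let $L(d,s)$ be the least $l$ such that $E_l(\chi_\Omega)\le1/3$ for every union $\Omega$ of $s$ convex polytopes.

THEOREM 2. *For all $d\ge2$ and $s\ge1$,*

$$c\min(d,\,d^{1/2}s^{1/4})\le L(d,s)\le C\min(d,\,d^{1/2}s^{1/4}). \tag{5}$$

Both theorems rest on a general fact: for step functions, curved surfaces $P_k=0$ are of no help.

THEOREM 3. *Let $f$ and $\chi_D$ be step functions and let $l\ge1$. For every $n$ there is a network* (1) *with $n$ neurons, in which each $P_k$ is a product of at most $l$ affine functions, such that*

$$\|f-g\|\le E_l(f)+C\,n^{-1/2-1/(2d)},\qquad C=C(f,D,l). \tag{6}$$

*The number $E_l(f)$ is the value of the finite linear program* (8) *below.*

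*Remarks.* (1) Every convex polytope can be described by $d$ polynomial inequalities [2]. This does not give Theorem 1, since the degrees of those polynomials must grow with the number of facets.

(2) The order $d^{1/2}s^{1/4}$ also occurs in the approximation of the Boolean "surjectivity" function, where $s$ is at most of order $d$. There the upper bound is due to Sherstov [17], and the lower bound, up to logarithms, to Bun, Kothari, and Thaler [6]. We derive the upper bound in (5) from Theorem 1 by the scheme of [17]. Our lower bound requires a different argument, because it has no logarithms and extends to $s\asymp d^2$.

Theorem 3 is proved in Section 2, Theorem 1 in Section 3, and Theorem 2 in Section 4. For lower bounds we examine functions along flags of subspaces, an idea taken from [19] and from the theory of fans in real algebraic geometry [1]. For upper bounds we attach a random flag to each point $x$ and take an expectation. The classical facts about univariate approximation that we use can be found in [7].

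## 2

We identify $x\in\mathbf R^d$ with $(1,x)\in\mathbf R^{d+1}$ and denote the added coordinate by $x_0$. Polynomials of degree $\le l$ then become homogeneous forms of degree $l$.

A *frame* is an ordered orthonormal basis $u=(u_0,\dots,u_d)$ of $\mathbf R^{d+1}$. It defines the subspaces $F_j:=\operatorname{span}(u_0,\dots,u_{j-1})$, $j=0,\dots,d+1$. Given a form $P\ne0$, we expand $P(t_0u_0+\dots+t_du_d)$. We keep the monomials with the lowest power of $t_d$, among them those with the lowest power of $t_{d-1}$, and so on. Let $P[u]=\pm1$ be the sign of the coefficient of the one remaining monomial. For a linear form $\lambda$, this is the sign of the first nonzero number $\lambda(u_j)$.

For a large integer $M$ and all small $t>0$, the sign of $P$ at $\sum_jt^{M^j}u_j$ is $P[u]$. Consequently, any finitely many forms have their signs $P[u]$ on a common nonempty open cone.

Let $f$ and $D$ be as in Theorem 3. Let $\Lambda$ be a finite set of nonzero linear forms that contains the coordinates $x_0,\dots,x_d$ and the equations of the hyperplanes defining $f$ and $D$. A frame $u$ is *admissible* if $x_0[u]=1$ and the cell

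$$\{x\in\mathbf R^d:\operatorname{sgn}\lambda(x)=\lambda[u]\ \text{ for all }\lambda\in\Lambda\}$$

lies in $D$. We write $f[u]$ for the value of $f$ on this cell. In a network (1) we may assume that all $P_k\neq0$, and we put $g[u]:=\sum a_k\sigma(P_k[u])$. By the preceding paragraph,

$$|f[u]-g[u]|\le\|f-g\|\qquad\text{for every admissible }u. \tag{7}$$

A *link* is a pair $e=(F,w)$, where $F$ is a subspace and $w\perp F$ is a unit vector. We write $-e:=(F,-w)$ and $F+w:=F+\mathbf Rw$. The links of a frame $u$ are $(F_j,u_j)$, $j=0,\dots,d$. Let $z_e(u)$ be $1$ if $e$ is a link of $u$, $-1$ if $-e$ is a link of $u$, and $0$ otherwise. We denote by $\mathcal P_l$ the space of polynomials of degree $\le l$ in the functions $z_e$.

A *flat* is an intersection of kernels of forms from $\Lambda$. This includes $\mathbf R^{d+1}$ and $\{0\}$. Let $U$ be the finite set of admissible frames for which all the $F_j$ are flats. We shall prove that

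$$E_l(f)=\min_{G\in\mathcal P_l}\ \max_{u\in U}|f[u]-G(u)|. \tag{8}$$

LEMMA 1. *On any finite set of frames, the function $u\mapsto g[u]$, where $g$ is a network of degree $l$, coincides with an element of $\mathcal P_l$.*

*Proof.* Let $Q\ne0$ be a form of degree $k$ on a subspace $E$. If $F_i=E$ for some $i$, then $Q[u]$ is defined as above from $u_0,\dots,u_{i-1}$. We show by induction on $k$ that, on all such frames of our finite set, $Q[u]=G_Q(u)$ for some $G_Q\in\mathcal P_k$. The case $k=0$ is trivial.

If $k\ge1$, then $Q$ vanishes on $F_0$. So $u$ has exactly one link $e=(F,w)$ such that

$$F+w\subset E,\qquad Q|_F=0,\qquad Q|_{F+w}\ne0. \tag{9}$$

For every link satisfying (9) we can write $Q|_{F+w}=(w\cdot x)\,Q_e$. Here $Q_e$ is a form of degree $k-1$ on $F+w$, and $Q_{-e}=-Q_e$. For the link of $u$ we have $Q[u]=(Q|_{F+w})[u]=Q_e[u]$. Hence

$$Q[u]=\sum_e z_e(u)\,G_{Q_e}(u).$$

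The sum contains one link from each pair $\pm e$ that satisfies (9) and occurs in our set of frames. This completes the induction. It remains to note that $\sigma(P[u])=(1+P[u])/2$. ∎

We now construct the random frames. In the rest of this section we consider only links for which $F$ and $F+w$ are flats. For such a link let

$$O_e:=\{x\in\mathbf R^{d+1}:\ \lambda(x)\lambda(w)>0\ \text{ whenever }\lambda\in\Lambda,\ \lambda|_F=0,\ \lambda(w)\ne0\}.$$

For a fixed $F$, the open sets $O_{(F,w)}$ cover the complement of $F$. Indeed, given $x\notin F$, consider the $y\in F^\perp$ such that $\operatorname{sgn}\lambda(y)\in\{0,\operatorname{sgn}\lambda(x)\}$ for all $\lambda\in\Lambda$ vanishing on $F$. They form a nonzero pointed polyhedral cone. If the unit vector $w$ spans an edge of this cone, then $F+w$ is a flat and $x\in O_{(F,w)}$.

We choose a smooth partition of unity $\{\rho_e:e=(F,w)\}$ on the unit sphere of $F^\perp$, with $\operatorname{supp}\rho_e\subset O_e$. By averaging we may assume that $\rho_{-e}(x)=\rho_e(-x)$. We extend $\rho_e$ to the complement of $F$ so that it is invariant under positive dilations and under translations by $F$.

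Call $x$ *regular* if no form from $\Lambda$ vanishes at $x$. With a regular $x$ we associate a Markov chain on the flats. From $F$, the chain selects a link $e=(F,w)$ with probability $\rho_e(x)$ and moves to $F+w$. It stops at $\mathbf R^{d+1}$. When started at $\{0\}$, it produces a random frame $\tilde u(x)$. By the definition of $O_e$, with probability one

$$\lambda[\tilde u(x)]=\operatorname{sgn}\lambda(x),\qquad\lambda\in\Lambda. \tag{10}$$

Let $h_{F,e}(x)$ be the probability that the chain started at $F$ uses $e$, minus the probability that it uses $-e$.

LEMMA 2. *For every flat $F$ and every link $e$ there is a finite signed measure $\nu$ on the unit sphere such that $h_{F,e}(x)=\int\operatorname{sgn}(v\cdot x)\,d\nu(v)$ for all regular $x$.*

*Proof.* We fix $e$ and write $h_F:=h_{F,e}$. Let $\varphi(\pm e):=\pm1$, and let $\varphi:=0$ on the other links. Then $h_F=0$ for $F=\mathbf R^{d+1}$, and otherwise

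$$h_F=\sum_{e'=(F,w)}\rho_{e'}\,\bigl(\varphi(e')+h_{F+w}\bigr).$$

We put $\psi_F:=0$ for $F=\mathbf R^{d+1}$. For the other flats we define, in the order of decreasing dimension,

$$\psi_F:=\sum_{e'=(F,w)}\rho_{e'}\Bigl(\varphi(e')-\sum_{E\supsetneq F,\ w\notin E}\psi_E\Bigr), \tag{11}$$

where $E$ runs over flats. Since $\sum\rho_{e'}=1$, induction gives $h_F=\sum_{E\supset F}\psi_E$ at regular points.

A flat $E$ of the inner sum in (11) does not meet $O_{e'}$, because some $\lambda\in\Lambda$ vanishes on $E$ but not at $w$. Thus $\rho_{e'}$ vanishes near $E\setminus F$. It follows by induction that $\psi_F$ extends smoothly to the whole complement of $F$. It is also odd, and invariant under positive dilations and translations by $F$. In other words, $\psi_F$ is given by a smooth odd function on the unit sphere of $F^\perp$.

Every smooth odd function on the unit sphere of $\mathbf R^k$ has the form $\int b(v)\operatorname{sgn}(v\cdot x)\,dv$ with a smooth $b$. This is trivial for $k=1$. For $k\ge2$ it is the invertibility of the hemispherical transform [16], which multiplies the spherical harmonics of odd degree $j$ by nonzero numbers of the order $j^{-k/2}$. ∎

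*Proof of Theorem 3.* Let $\varepsilon$ be the right-hand side of (8). By (7) and Lemma 1, $E_l(f)\ge\varepsilon$.

Let $G$ attain the minimum in (8), and put $g^*(x):=\mathbf E\,G(\tilde u(x))$. For a regular $x\in D$, it follows from (10) that $\tilde u(x)\in U$ and $f[\tilde u(x)]=f(x)$. Therefore $\|f-g^*\|\le\varepsilon$.

Consider a monomial of $G$ that does not vanish identically on $U$. Up to a constant factor it equals

$$z_{e_1}^{k_1}\cdots z_{e_r}^{k_r},\qquad e_i=(E_i,w_i),\quad E_i+w_i\subset E_{i+1},\quad k_i\ge1,\quad \sum k_i\le l.$$

Choose $\lambda_i\in\pm\Lambda$ vanishing on $E_i$, with $\lambda_i(w_i)>0$. By (10), $z_{e_i}(\tilde u(x))$ is either $0$ or $\operatorname{sgn}\lambda_i(x)$. When it is not $0$, the chain passes through $E_i':=E_i+w_i$. With $E_0':=\{0\}$, the Markov property gives

$$\mathbf E\prod_{i=1}^r z_{e_i}^{k_i}(\tilde u(x))=\prod_{i=1}^r(\operatorname{sgn}\lambda_i(x))^{k_i-1}\,h_{E'_{i-1},e_i}(x).$$

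We apply Lemma 2 to each factor and use the identity $\operatorname{sgn}t=\sigma(t)-\sigma(-t)$. This yields

$$g^*(x)=\int\sigma(P(x))\,d\nu(P),$$

where $\nu$ is a finite signed measure on the products of at most $l$ affine functions.

It remains to discretize $\nu$. The sets $\{P:P(x)\ge0\}$, $x\in\mathbf R^d$, cut at most $C(d,l)N^d$ subsets from any $N$ such products. For a family with this property and $d\ge2$, every probability measure can be replaced by one with at most $n$ atoms, with the error $O(n^{-1/2-1/(2d)})$ uniformly over the sets. This is Matoušek's theorem [12] (see [13, Theorem 5.3 and Lemma 1.6]; the uniform law of large numbers reduces the statement to finitely supported measures). Applying it to the positive and negative parts of $\nu$, we obtain (6) with $\varepsilon$ in place of $E_l(f)$. Letting $n\to\infty$ proves (8). ∎

EXAMPLE 2. Let $D=\mathbf R^d$ and $f(x)=\phi(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_d)$. Consider the $2^d$ frames obtained from the coordinate basis by multiplying its last $d$ vectors by signs $\eta_1,\dots,\eta_d$. On these frames every $z_e$ is a constant or $\pm\eta_j$. By (7) and Lemma 1, $E_l(f)$ is at least the error of best approximation of $\phi$ on $\{-1,1\}^d$ by polynomials of degree $l$. The reverse inequality is obvious. In particular, $E_l(\operatorname{sgn}(x_1\cdots x_d))=1$ for all $l<d$.

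## 3

Let $\hat K\subset\mathbf R^{d+1}$ be the closed cone generated by the convex polytope $K$. We take the equations $\lambda$ of its facets to be nonnegative on $\hat K$. We say that a frame $u$ *lies in* $\hat K$ if $\lambda[u]=1$ for all of them. This is equivalent to the condition

$$\text{for each }j=0,\dots,d\text{ there is }y\in\hat K\cap F_{j+1}\text{ with }u_j\cdot y>0. \tag{12}$$

Indeed, if $u$ lies in $\hat K$, one can take $y=u_0+tu_1+\dots+t^ju_j$ with a small $t>0$. Conversely, let $\lambda(u_j)$ be the first nonzero value of $\lambda$ on the frame. The point $y$ of (12) gives $0\le\lambda(y)=(u_j\cdot y)\lambda(u_j)$, so $\lambda[u]=1$.

The next lemma provides a substitute for the number of violated inequalities that never exceeds $d$.

LEMMA 3. *On any finite set of frames with $x_0[u]=1$ there is a function $W\in\mathcal P_1$ such that $W(u)=0$ if $u$ lies in $\hat K$, and $W(u)\in\{1,\dots,d\}$ otherwise.*

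*Proof.* For a subspace $F$, let $r(F)$ be the dimension of the smallest face of $\hat K$ that contains $\hat K\cap F$. The relative interior of $\hat K\cap F$ lies in the relative interior of this face. For a link $e=(F,w)$ put $F':=F+w$ and $\Delta_e:=r(F')-r(F)$. The sum of the $\Delta_e$ over the links of a frame is $d+1$.

Call $e$ *inward* if $w\cdot y\ge0$ on $\hat K\cap F'$, with strict inequality somewhere. Suppose that neither $e$ nor $-e$ is inward. Then $\hat K\cap F'$ either lies in $F$ or has points on both sides of $F$. In both cases $F$ meets its relative interior, and so $\Delta_e=0$.

For an inward link we claim that

$$\Delta_e\ge\dim(\hat K\cap F')-\dim(\hat K\cap F)\ge1. \tag{13}$$

Let $V\subset V'$ be the linear spans of the faces corresponding to $F$ and $F'$, and let $y$ be a relative interior point of $\hat K\cap F$. If $v\in V\cap F'$, then $y\pm tv\in\hat K\cap F'$ for small $t$. Since $e$ is inward, $w\cdot v=0$. Hence $y\pm tv\in\hat K\cap F$, and $v\in\operatorname{span}(\hat K\cap F)$. Thus the kernel of the natural map $\operatorname{span}(\hat K\cap F')\to V'/V$ is contained in $\operatorname{span}(\hat K\cap F)$. This proves (13).

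Call a subspace $F$ *full* if it is spanned by $\hat K\cap F$. Call $e$ *exceptional* if $F'$ is full but $F$ is not. In this case $F$ cannot meet the relative interior of $\hat K\cap F'$, so one of the links $\pm e$ is inward. Moreover, $\Delta_e\ge2$ by (13).

For an inward link $e$, put $b_e:=\Delta_e-2$ if $e$ is exceptional, and $b_e:=\Delta_e$ if it is not. Define

$$W:=\frac12\Bigl(d+1-\sum_eb_ez_e\Bigr).$$

The sum is over the inward links $e$ for which $e$ or $-e$ occurs in our frames. For each of these frames $u$, and also for the opposite frame $-u$, we have

$$W(u)=\#\{\text{exceptional links of }u\}+\sum_{e\text{ inward},\ z_e(u)=-1}b_e. \tag{14}$$

Thus $W(u)$ is a nonnegative integer.

If $u$ lies in $\hat K$, then by (12) all the $F_j$ are full and no link of $u$ is opposite to an inward one. So $W(u)=0$. Conversely, let $W(u)=0$. Then $u$ has no exceptional links. Since $F_{d+1}$ is full, all the $F_j$ are full. By (13) and (14), no link of $u$ is opposite to an inward one. These two facts imply (12).

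Finally, $z_e(-u)=-z_e(u)$, so that $W(u)+W(-u)=d+1$. If $x_0[u]=1$, then $-u$ does not lie in $\hat K$, because $x_0\ge0$ on $\hat K$. Hence $W(-u)\ge1$ and $W(u)\le d$. ∎

*Proof of Theorem 1.* For the upper bound we may take $D=\mathbf R^d$. Let $p$ be the extremal polynomial in (2), and let $W$ be the function of Lemma 3 for the set $U$. Then $p(W)\in\mathcal P_l$, and (8) gives $E_l(\chi_K)\le\alpha(d,l)$.

For the lower bound we may take $D$ to be a small cube centered at a vertex of $K$. Choose an increasing chain of faces of $\hat K$ of dimensions $1,\dots,d+1$, beginning with the ray through this vertex. Let $u$ be the frame whose subspaces $F_j$ are spanned by these faces and for which $u_j\cdot y\ge0$ on $\hat K\cap F_{j+1}$.

The frames $u^\eta:=(u_0,\eta_1u_1,\dots,\eta_du_d)$, $\eta_j=\pm1$, are admissible. By (12), only the one with all $\eta_j=1$ lies in $\hat K$. As in Example 2, $g[u^\eta]$ is a polynomial of degree $\le l$ in $\eta$ for every network $g$ of degree $l$. Its mean over the $\eta$ with exactly $t$ negative entries is a polynomial $p(t)$ of degree $\le l$ (the symmetrization of Minsky and Papert [14]). By (7), none of the numbers $|p(0)-1|,|p(1)|,\dots,|p(d)|$ exceeds $\|\chi_K-g\|$. ∎

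## 4

The lower bound in Theorem 2 will be reduced to a problem about matrices of zeros and ones. In this section $\|\cdot\|_1$ is the total variation norm. For a measure $\mu$ on $\{0,1\}^m$, we write $\mu_J$ for its image under the projection onto a set $J$ of coordinates. Estimates like the following one are known in the theory of Boolean functions (see [3]). We give a short proof of the form that we need.

LEMMA 4. *There are absolute constants $A$ and $0<c_0\le1$ such that for $1\le l\le m/A$ there exists a signed measure $\psi$ on $\{0,1\}^m$, invariant under permutations of the coordinates and of total mass zero, for which*

$$\|\psi\|_1\le4,\qquad \tfrac12\le\psi(0)\le1,\qquad \|\psi_J\|_1\le e^{-2c_0m/l}\quad\text{if }|J|=l.$$

*Proof.* Let $\pi_\theta$ be the distribution of $m$ independent bits, each equal to $1$ with probability $\sin^2(\theta/2)$. Let $\kappa:=[\sqrt m/8]$, and let $V(\theta)=\sum_{|j|<2\kappa}v_je^{ij\theta}$ be the de la Vallée Poussin kernel. Thus $0\le v_j\le1$, $v_j=1$ for $|j|\le\kappa$, and $\frac1{2\pi}\int_{-\pi}^\pi|V|\le3$. Put

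$$\psi:=\pi_0-\frac1{2\pi}\int_{-\pi}^{\pi}V(\theta)\,\pi_\theta\,d\theta .$$

This measure is invariant and has mass zero, and $\|\psi\|_1\le4$. The Fourier coefficients of $\pi_\theta(0)=\cos^{2m}(\theta/2)$ lie between $0$ and $m^{-1/2}$. This gives the bounds for $\psi(0)$.

Let $b$ be a function of $l$ bits with $|b|\le1$, and let $T(\theta):=\int b\,d\pi_\theta$. Since $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$, we have

$$|T(\theta+iy)|\le\cosh^ly\le e^{ly^2/2}.$$

Cauchy's estimate with the radius $\sqrt{r/l}$ gives $|T^{(r)}|\le(erl)^{r/2}$ on the real line. The number $|\int b\,d\psi|$ is at most four times the error of best approximation of $T$ by trigonometric polynomials of order $\kappa$. By Favard's inequality, it is at most $2\pi(erl/\kappa^2)^{r/2}$. For $r:=[\kappa^2/(e^3l)]$ this does not exceed $2\pi e^{-r}$, and the last assertion follows if $A$ is large. ∎

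LEMMA 5. *There is an absolute constant $A$ with the following property. Let $s\ge30$ and $\sqrt m\le l\le m/A$. Let $q$ be a function of an $s\times m$ matrix of zeros and ones, which is a sum of functions depending on at most $l$ columns each. Suppose that $|q-1|\le2/5$ on the matrices with a zero row, and $|q|\le2/5$ on all other matrices. Then $l^2\ge c\,m\sqrt s$.*

*Proof.* We shall construct a function on $[0,1]$ that changes sign within the distance $30/s$ from the origin and is close to a polynomial of degree $O(l^2/m)$. Note that $l\ge\sqrt m\ge A$, so that $l$, $m$, and $m/l$ are as large as we please.

By averaging we may assume that $q$ is symmetric in the columns. Then $q$ is the mean, over all sets $J$ of $l$ columns, of one symmetric function $B$ of these columns. We extend $B$ multilinearly to measures on $\{0,1\}^s$. For a probability measure $\pi$, the number $B(\pi,\dots,\pi)$ is an expectation of $q$, so its absolute value is at most $7/5$. The polarization identity

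$$l!\,B(\pi_1,\dots,\pi_l)=\sum_{I\subset\{1,\dots,l\}}(-1)^{l-|I|}B(\pi_I,\dots,\pi_I),\qquad\pi_I:=\sum_{i\in I}\pi_i,$$

applied to point masses, shows that $|B|\le\frac75\,2^ll^l/l!\le\frac75\,6^l$.

For a probability measure $\mu$ on $\{0,1\}^m$, let $Q(\mu)$ be the expectation of $q$ when the rows are independent and have the distribution $\mu$. Then

$$|Q(\mu)-1+(1-\mu(0))^s|\le2/5. \tag{15}$$

Moreover, $Q(\mu)$ is the mean over $J$ of $\Phi(\mu_J)$, for a function $\Phi$ with $|\Phi|\le\frac75\,6^l$.

We now make $\mu$ itself random. Take $\psi$ from Lemma 4, and put

$$\beta:=\psi(0),\qquad\delta:=e^{-2c_0m/l},\qquad N:=m/\sqrt\delta .$$

For $0\le t\le1$ we define a random measure $\xi$ on $\{0,1\}^m\setminus\{0\}$. Each point $y$ receives the mass $n_y/N$, where $n_y$ is a Poisson variable with mean $N(|\psi(y)|+t\psi(y))$. In addition, the $j$th unit vector receives the mass $\gamma_j/m$, where $\gamma_j$ is exponential with mean $1$. All these variables are independent.

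Let $X$ be the total mass of $\xi$. Because of the summand $\sum\gamma_j/m$, it has a continuous density $p_t\le\sqrt m$. For $t=0$ its mean lies in $[1+\beta,\,9/2]$ and its variance is at most $5/m$. By Chebyshev's inequality we can fix a point $x^*$ such that

$$\beta+\tfrac12\le x^*\le5,\qquad p_0(x^*)\ge\sqrt m/16 .$$

When $X\le x^*$, let $\mu$ be the probability measure that equals $\xi/x^*$ away from $0$. Thus $\mu(0)=1-X/x^*$.

Take $J=\{1,\dots,l\}$, and call $y$ *visible* if its projection onto $J$ is not zero. The measure $\mu_J$ is determined by the projection $\xi'$ of the visible part of $\xi$. Hence there is a function $\Psi$ of $\xi'$, not depending on $t$, such that $|\Psi|\le2\cdot6^l$ and $\Psi=\Phi(\mu_J)-\frac12$ whenever $X\le x^*$. The variables $\gamma_{l+1},\dots,\gamma_m$ are independent of $\Psi$ and of the other summands of $X$. Therefore

$$|\mathbf E_t\,\Psi e^{i\omega X}|\le2\cdot6^l\,(1+\omega^2/m^2)^{-(m-l)/2}. \tag{16}$$

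So the signed measure $\mathbf E_t(\Psi;\,X\in dx)$ has a continuous density $h_t$.

The distribution of $\xi$ is invariant under permutations of the coordinates. For $x\le x^*$ we may therefore replace $\Psi$ by $Q(\mu)-\frac12$ in this signed measure. By (15) and continuity,

$$\Bigl|h_t(x)-\Bigl(\frac12-\Bigl(\frac x{x^*}\Bigr)^s\Bigr)p_t(x)\Bigr|\le\frac25\,p_t(x),\qquad0<x\le x^*.$$

Put $H(t):=h_t(x^*-\beta t)$. For $t=30/s$ we have $(1-\beta t/x^*)^s\le e^{-3}<1/10$. Consequently,

$$H(0)\le-\sqrt m/160,\qquad H(30/s)\ge0,\qquad|H|\le\sqrt m\ \text{ on }[0,1]. \tag{17}$$

We next approximate $H$ by a polynomial. By Fourier inversion,

$$H(t)=\frac1{2\pi}\int_{-\infty}^\infty Z(t,\omega)\,d\omega,\qquad Z(t,\omega):=e^{i\omega(\beta t-x^*)}\,\mathbf E_t\,\Psi e^{i\omega X}.$$

By (16), the range $|\omega|>m$ contributes at most $Cm\,6^l\,2^{-(m-l)/2}\le1/2$. For $|\omega|\le m$ we continue $Z$ to complex $t$, treating the visible and invisible points separately.

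We group the visible Poisson variables according to their projections $y'\ne0$. The sums over the groups are independent Poisson variables with means $a(y')+tN\psi_J(y')$, where $a(y')\ge0$ does not depend on $t$. The Poisson law with mean $a+b$ is the convolution of the law with mean $a$ and the measure $(e^{-b}b^j/j!)_{j\ge0}$. The latter is entire in $b$ and has norm at most $e^{2|b|}$. So the visible part enlarges the bound $2\cdot6^l$ by a factor of at most $\exp(2|t|N\sum_{y'\ne0}|\psi_J(y')|)$.

The sum of the invisible $n_y$ is independent of all this. It is a Poisson variable with mean $a+tN(\psi_J(0)-\beta)$, $a\ge0$. Together with $e^{i\omega\beta t}$, it contributes to $Z$ the factor

$$\exp\Bigl\{\bigl(a+tN\psi_J(0)\bigr)(e^{i\omega/N}-1)-\beta t\bigl(N(e^{i\omega/N}-1)-i\omega\bigr)\Bigr\}.$$

The modulus of this factor is at most $\exp\{|t|(2N|\psi_J(0)|+\omega^2/(2N))\}$.

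We have $\|\psi_J\|_1\le\delta$ and $2N\delta+m^2/(2N)\le\tau:=3m\sqrt\delta$. Thus the range $|\omega|\le m$ contributes to $H$ an entire function of $t$, bounded by $m\,6^le^{\tau|t|}$. Its $j$th Taylor coefficient is at most $m\,6^l(e\tau/j)^j$ in modulus.

Let $k:=\lceil6l^2/(c_0m)\rceil$. For large $A$,

$$e\tau/k\le3e\,(m/l)^2e^{-c_0m/l}\le e^{-c_0m/(2l)}\le1/2 .$$

The terms of degree greater than $k$ therefore add up on $[0,1]$ to at most $2m\,6^le^{-3l}\le1/2$. We have found a real polynomial $R$ of degree $\le k$ with $|H-R|\le1$ on $[0,1]$.

By (17), $|R|\le2\sqrt m$ on $[0,1]$, while $R'\ge c\,s\sqrt m$ at some point of this interval. Markov's inequality gives $k^2\ge cs$. Since $l^2\ge m$, we have $k\le Cl^2/m$, and the lemma follows. ∎

*Proof of Theorem 2.* We begin with the upper bound. Let $\Omega=K_1\cup\dots\cup K_s$ and $k:=\lceil2\sqrt s\,\rceil$. With the Chebyshev polynomial $T_k$, put

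$$p(t):=\frac{T_k(1+2(1-t)/s)}{T_k(1+2/s)}.$$

Then $p(0)=1$, $|p|\le1$ on $[0,s]$, and $|p|\le1/6$ on $[1,s]$. Hence $1-\chi_\Omega$ differs by at most $1/6$ from

$$p\Bigl(\sum_{i=1}^s\chi_{K_i}\Bigr)=\sum_{I\subset\{1,\dots,s\}}\Delta^{|I|}p(0)\prod_{i\in I}\chi_{K_i},$$

where $\Delta$ is the forward difference. By V. Markov's inequality, $|\Delta^jp(0)|\le(2k^2/s)^j/j!$ for $j\le s$. So the absolute values of the coefficients add up to at most

$$\sum_{j\ge0}\frac{(2k^2)^j}{(j!)^2}\le e^{3k}.$$

Each product is, almost everywhere, a constant or the indicator of a convex polytope. Theorem 1 gives

$$E_l(\chi_\Omega)\le\tfrac16+e^{3k}\alpha(d,l).$$

By (3), this is at most $1/3$ if $l\ge\min(d,\,C\sqrt{dk})$, as required.

For the lower bound, Theorem 1 and (3) give $L(d,s)\ge c\sqrt d$. We may therefore assume that $d\ge3$ and $s\ge30$. Let $m:=[d/3]$, and divide the first $3m$ coordinates of $x$ into blocks $x^{(1)},\dots,x^{(m)}\in\mathbf R^3$.

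Choose $2^s$ distinct vectors $v_S$, indexed by the sets $S\subset\{1,\dots,s\}$, on a circle of the unit sphere of $\mathbf R^3$ that is not a great circle. For each $S$ there is a linear form $\lambda_S$ that is negative at $v_S$ and positive at all the other vectors. Put

$$K_i:=\{x\in[-1,1]^d:\ \lambda_S(x^{(j)})\ge0\ \text{ for all }S\ni i\text{ and }j=1,\dots,m\}.$$

These polytopes have interior points, since all the forms involved are positive at $v_\emptyset$. Let $\Omega$ be their union.

We regard the columns of an $s\times m$ matrix of zeros and ones as sets $S_1,\dots,S_m$, and we associate a frame $u$ with the matrix. It begins with $u_0=(1,0,\dots,0)$. Then comes, for each $j=1,\dots,m$, an orthonormal basis of the $j$th block that starts with $v_{S_j}$ and depends only on $S_j$. The remaining coordinate vectors come last.

This frame lies in $\hat K_i$ exactly when $i$ belongs to none of the $S_j$. Thus $\chi_\Omega[u]=1$ if and only if the matrix has a zero row. In addition, each $z_e(u)$ depends on at most one column, since the span of a completed block is the same for all matrices.

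Let $l:=\max(L(d,s),\lceil\sqrt m\,\rceil)$, so that $l\le C\,L(d,s)$. There is a network $g$ of degree $l$ with $\|\chi_\Omega-g\|\le2/5$. By (7) and Lemma 1, the function $q:=g[u]$ has the properties required in Lemma 5. Hence either $l>m/A$ or $l^2\ge cm\sqrt s$, and (5) follows. ∎

*Remarks.* (1) The distance from $f$ to a subspace is continuous in $f$. So products of affine functions give the same value of $E_l(f)$ as arbitrary polynomials for every uniform limit $f$ of step functions. On a cube, this includes all functions that are uniformly continuous on each piece of a finite polyhedral partition. Some restriction of this kind is necessary. The indicator of a ball is a single neuron of degree two, but its distance from the step functions is $1/2$.

(2) Although the error in (4) does not depend on $K$, the number of neurons needed to approach it does. If $\|\chi_K-g\|<1/2$ on $\mathbf R^d$, the equation of every facet must divide some $P_k$, so that $nl$ is at least the number of facets. We do not know whether the second term in (6) has the best possible order.
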